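# Guaranteeing Outcomes in Selective Contests: Unique Implementation and Connectedness to the Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective contest that induces the desired effort in one equilibrium may have other equilibria. We ask what a principal can guarantee when she must allocate a fixed number of prizes without money. There are $n\ge3$ agents with independent private costs, finitely many actions, and an almost surely unique cheapest action. A contest is any continuous single-stage rule based on actions and on costless messages from compact sets. We show that every contest has an equilibrium in the connected component of the feasible set that contains the pure lottery. Conversely, any behavior that remains in this component when the prize is made slightly less valuable is the unique equilibrium behavior of some contest. This gives the exact threshold prize value for unique implementation and, apart from a boundary case, determines which compact sets of outcomes are equilibrium sets. The results hold with or without a requirement that identical agents be treated symmetrically. In the symmetric binary-effort model of Yan (2024), they give a closed-form criterion for any number of prizes and show that the optimal feasible outcome can be impossible to guarantee. Messages are needed in general, but not in large symmetric contests whose cost differences have full support and bounded densities.

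**Keywords:** selective contest, unique implementation, lottery, selection efficiency, connectedness

## 1 Introduction

Schools and employers select candidates by having them take costly actions. When the effort is unproductive, the designer would like to adjust the intensity of competition until the gain in selection just pays for the waste. Yan (2024) solves this problem for contests with binary effort. That paper finds the behaviors that some allocation rule can induce and shows how to choose the best of them.

A rule, however, induces a set of equilibria. Suppose that most applicants will be admitted. Preparing is then of little use if nobody else prepares, and it is essential if everybody else does. The same rule can therefore produce either no selection or intense competition. With a single prize, Yan constructs rules that have only one symmetric equilibrium. With several prizes, Yan leaves the existence of such rules open and describes the problem as intractable.

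The usual remedy for an unwanted equilibrium is a large reward for breaking it. That remedy is unavailable here. The principal has no money, she cannot give anyone more than one position, and she must fill every position whatever the agents do.

This paper determines what she can guarantee under these constraints. We allow any $n\ge3$ agents, any number of prizes below $n$, any finite sets of observable actions, and any independent cost distributions under which the cheapest action is almost surely unique. Agents may be heterogeneous and types may be multidimensional. The principal may collect messages along with the actions and use any continuous rule.

The answer depends on the shape of the *feasible set*, the set of behaviors that arise in some equilibrium of some rule. One point of this set is the behavior under a pure lottery. Our first result is that every contest has an equilibrium in the connected component of that point (Theorem 1). Feasible behaviors outside this component cannot be guaranteed, even approximately.

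Our main result is that, apart from a boundary case, there is no other obstacle (Theorem 2). Define the *barrier* of a behavior as the least prize value at which it is connected to the lottery through feasible behaviors. If the prize is worth more than the barrier, some contest has this behavior as its only equilibrium behavior, counting mixed and asymmetric equilibria. If the prize is worth less, no contest does. More generally, any compact set of outcomes that leave slack in the prize constraints is exactly the equilibrium set of some contest, provided one of its members has a barrier below the prize value. Thus the principal can guarantee what she could reach from a lottery by a gradual reform, even though the contest is played only once.

In Yan's symmetric model the barrier has a closed form. Up to the boundary case, a cut-off can be guaranteed exactly when every lower cut-off is feasible (Theorem 3). In Yan's own three-agent example, a principal who cares mainly about selection can guarantee less than a third of the optimal feasible payoff with symmetric contests.

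Our contests ask agents for forecasts and ballots, so we finally examine rules that use actions alone. For binary effort, a single explicit rule decides whether an interior cut-off can be the unique symmetric equilibrium of a symmetric rule (Proposition 1). This answers Yan's question for such cut-offs in its original form, and an example shows that messages can be necessary. With many identical agents whose cost differences have full support and bounded densities, the connectedness criterion holds without messages (Theorem 4).

**Related literature.** The trade-off between allocation and wasteful signaling is studied by Hartline and Roughgarden (2008), Bodoh-Creed and Hickman (2018), Yan (2024), and Li and Qiu (2026). Uniqueness is known for particular formats. Chawla and Hartline (2013) prove it for symmetric rank-based auctions with continuous bids. Sandomirskiy and Wincelberg (2026) show, for broad classes of two-player contests, that a strict equilibrium is the only coarse correlated equilibrium. We instead fix the target and range over contests.

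Segal (2003), Winter (2004), and Halac, Lipnowski, and Rappoport (2021) obtain uniqueness through discriminatory payments. Chassang, Del Carpio, and Kapon (2022) obtain it under limited enforcement capacity by using priority lists. Example 3.1 shows that with a fixed stock of prizes even discrimination may fail.

General implementation theory includes Jackson (1991) and, with costly evidence, Kartik and Tercieux (2012). Abreu and Matsushima (1992) show that finite mechanisms can implement almost anything approximately under complete information. Theorem 1 has no counterpart in their setting, where the designer chooses the entire outcome and no effort is sunk. Our construction borrows their device of many rounds with a fine on the first deviator. We give a continuous, exactly budget-balanced version and combine it with the scoring rule of Brier (1950).

The closest work in method is Govindan, Laraki, and Pahl (2023). They show that an isolated equilibrium of a finite game can be made unique by adding inferior replies exactly when its index is $+1$. Like them, we first build a map with a single fixed point and then turn it into a game. They keep the original payoffs and may choose the added payoffs freely, which yields a local criterion. We may redesign the whole rule but must respect the prize constraints at every profile, which yields a global one.

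Section 2 presents the model. Section 3 proves that connectedness is necessary, and Section 4 characterizes equilibrium sets. Section 5 derives the optimal guarantee. Section 6 treats contests without messages, and Section 7 concludes.

## 2 Model

### 2.1 The Contest

A principal allocates $m$ identical prizes among the agents $N=\{1,\dots,n\}$, where $n\ge3$ and $0<m<n$. Let $\alpha=m/n$. Agent $i$ privately observes her type $\theta_i$ and takes an observable action from a finite set $A_i$. Write $A=\prod_iA_i$. Her payoff is her probability of receiving a prize minus a real-valued, measurable cost $c_i(a_i,\theta_i)$. Types are independent. Their distributions are commonly known and may have atoms.

**Assumption 1.** Each agent's cheapest action is almost surely unique.

An *allocation rule* is a map $q$ from $A$ to $Y=\{y\in[0,1]^n:\sum_iy_i=m\}$. The *lottery* is the rule $q^0\equiv(\alpha,\dots,\alpha)$. For any map $q:A\to\mathbb R^n$ whose coordinates sum to $m$, define its *intensity* by
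$$\rho(q)=\max_{i,a}\ \max\left\{\frac{q_i(a)-\alpha}{1-\alpha},\ \frac{\alpha-q_i(a)}{\alpha}\right\}.$$
Let $\mathcal Q(t)=\{q:\rho(q)\le t\}$. This compact convex set consists of the maps $q^0+t(q-q^0)$ with $q$ an allocation rule. So $\mathcal Q(1)$ is the set of allocation rules, and $\mathcal Q(t)$ describes the incentives that would be available if a prize were worth $t$.

A *behavior* is a profile $\pi\in\Delta=\prod_i\Delta(A_i)$ of action distributions. Let $x_i(q,\pi)$ be the vector of interim allocations $(\mathbb E_{\pi_{-i}}q_i(a_i,a_{-i}))_{a_i\in A_i}$, shifted by a constant so that it lies in
$$X_i=\Big\{y\in\mathbb R^{A_i}:\sum_{a}y_a=0\Big\}.$$
For $y\in\mathbb R^{A_i}$, let $B_i(y)$ be the set of action distributions that arise when every type maximizes $y_a-c_i(a,\theta_i)$, possibly mixing. Write $x$, $X$, and $B$ for the corresponding profiles and products. An *outcome* is a pair $(q,\pi)$ such that $\pi$ is an equilibrium of $q$, that is,
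$$\pi\in B(x(q,\pi)).$$
By Assumption 1, the lottery has a single equilibrium behavior $\pi^0$.

**Definition 1 (Contest).** A *contest* consists of nonempty compact metric message spaces $M_i$ and a continuous map $\Gamma:A\times\prod_iM_i\to Y$. Agents choose their actions and messages simultaneously, and messages are costless.

Every mechanism of this form with finitely many messages is a contest, and so is every allocation rule. The definition excludes signals from the principal before actions are chosen.

We describe a mixed Bayesian Nash equilibrium by its behavior $\pi$ and the conditional message distributions $\nu_i(\cdot\mid a_i)$. Let $G_i(a_i,\mu_i)$ be agent $i$'s expected allocation from action $a_i$ and message $\mu_i$. The equilibrium conditions are
$$\nu_i(\cdot\mid a_i)\text{ is concentrated on }\arg\max_{\mu_i}G_i(a_i,\mu_i),\qquad \pi_i\in B_i\Big(\max_{\mu_i}G_i(\cdot,\mu_i)\Big).\tag{2.1}$$
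We impose the first condition at unused actions too, which does not restrict behavior. The equilibrium induces the rule $q(a)=\int\Gamma(a,\mu)\prod_i\nu_i(d\mu_i\mid a_i)$, and (2.1) implies that $(q,\pi)$ is an outcome. Let $\mathcal E(\Gamma)$ be the set of these equilibrium outcomes.

We treat two regimes together.

- In the **symmetric regime**, agents are ex ante identical and contests must be invariant under renaming them. A permutation $\sigma$ of $N$ acts on profiles and rules in the natural way. It must also act on messages, through homeomorphisms $M_i\to M_{\sigma(i)}$ that respect composition, so a message may mention agents by name. We require $\Gamma(\sigma a,\sigma\mu)=\sigma\Gamma(a,\mu)$. A point or set is *symmetric* if renaming preserves it, and a map is symmetric if it commutes with renaming.
- In the **unrestricted regime**, agents may differ and contests may discriminate. The only renaming is the identity, so every object counts as symmetric.

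The lemmas and theorems of Sections 3 and 4 hold in either regime.

### 2.2 Principal's Problem

The principal has a payoff $\Pi(q,\pi)$ over outcomes, such as selection efficiency minus weighted effort cost. She cannot choose among equilibria.

**Definition 2 (Guarantee).** The principal's *optimal guarantee* is
$$\Pi^*=\sup_\Gamma\ \inf_{(q,\pi)\in\mathcal E(\Gamma)}\Pi(q,\pi).$$

To find it, we determine which sets can equal $\mathcal E(\Gamma)$.

## 3 The Connectedness Property

We first introduce coordinates for best replies, in the manner of Kohlberg and Mertens (1986). Let $Z=\pi^0+X$, the affine space of profiles $z$ in which each $z_i$ sums to one.

**Lemma 1.** The correspondence $B$ has a closed graph and nonempty convex values, and $\{y:\pi\in B(y)\}$ is convex for each $\pi$. Every $z\in Z$ has a unique decomposition
$$z=\xi(z)+\psi(z),\qquad \xi(z)\in X,\quad \psi(z)\in B(\xi(z)).$$
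The maps $\xi$ and $\psi$ are continuous and symmetric, and $\xi(z)=0$ if and only if $z=\pi^0$.

*Proof.* The function
$$W_i(y)=\mathbb E\Big[\max_a\big(y_a-c_i(a,\theta_i)\big)-\max_a\big(-c_i(a,\theta_i)\big)\Big]$$
is finite and convex. Let $A'$ be the random set of optimal actions at $y$. The set $B_i(y)$ is a weighted sum of simplices, and its support function is $d\mapsto\mathbb E\max_{a\in A'}d_a$. By dominated convergence, this is the directional derivative of $W_i$ at $y$. Hence $B_i$ is the subdifferential of $W_i$, which gives the first sentence.

Next, $z_i-y\in B_i(y)$ holds exactly when $y$ minimizes $W_i(y)+\frac12\|y-z_i\|^2$. The minimizer is unique and continuous in $z_i$ (Rockafellar, 1970, Section 31). It lies in $X_i$ because $z_i$ and $z_i-y$ both sum to one. Uniqueness gives symmetry, and $B(0)=\{\pi^0\}$ gives the last claim. ∎

Let $\mathcal S(t)$ be the set of symmetric behaviors that are equilibria of some $q\in\mathcal Q(t)$. By Lemma 1 this set is compact, and $q$ can be taken symmetric by averaging over renamings. The feasible set is $\mathcal S(1)$. Let $\mathcal S_0(t)$ be the connected component of $\mathcal S(t)$ that contains $\pi^0$. It is compact and grows with $t$.

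**Definition 3 (Barrier).** The *barrier* of a symmetric behavior $\pi$ is
$$b(\pi)=\inf\{t\ge0:\pi\in\mathcal S_0(t)\},$$
with $b(\pi)=\infty$ if there is no such $t$.

The barrier is computed from ordinary feasible sets. Its definition involves neither messages nor uniqueness.

**Theorem 1.** Every contest has a symmetric equilibrium outcome $(q,\pi)$ with $\pi\in\mathcal S_0(1)$, and hence with $b(\pi)\le1$.

*Proof.* See Appendix A.1. ∎

To see the idea, run the contest with probability $t$ and the lottery otherwise. As $t$ rises from zero to one, some connected set of equilibria joins the lottery to the original contest. Every behavior along the way is feasible. The restriction has force even when the principal may discriminate.

**Example 3.1.** Consider the unrestricted regime with $n=3$ and $m=2$. Low effort is free. High effort costs $0.41$ for an able agent and $2$ otherwise, and each agent is able with probability $1/4$. Suppose high effort has priority and ties are broken evenly. If each rival works with probability $p$, then working raises the chance of selection by $(1+p)/3$. Since $5/12>0.41$, it is a strict equilibrium for all able agents to work.

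Now take any feasible behavior, and let $p_i\le1/4$ be the probability that agent $i$ works. If every $p_i$ is positive, each agent must be rejected with probability at least $0.41$ when she does not work. Only one agent is rejected, so $0.41\sum_i(1-p_i)\le1$. This forces every $p_i$ to exceed $0.06$. Hence $\min_ip_i$ takes no value in $(0,0.06]$ on $\mathcal S(1)$, and it is zero throughout $\mathcal S_0(1)$. Every contest therefore has an equilibrium in which some agent never works.

## 4 Feasible Sets of Equilibria

For a nonempty compact symmetric set $E$ of outcomes, define
$$\beta(E)=\max\Big\{\max_{(q,\pi)\in E}\rho(q),\ \ \inf\{b(\pi):(q,\pi)\in E\text{ is symmetric}\}\Big\},$$
where the infimum of the empty set is $\infty$. The first term measures the prize needed to make all of $E$ feasible. The second measures the prize needed to connect one member of $E$ to the lottery.

**Theorem 2.** Let $n\ge3$, let Assumption 1 hold, and let $E$ be a nonempty compact symmetric set of outcomes.

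1. If $\beta(E)<1$, some contest satisfies $\mathcal E(\Gamma)=E$.
2. If $\beta(E)>1$, no contest does.

The proof uses two lemmas. The first imagines that the principal can condition her rule on the equilibrium being played, and constructs a policy that is consistent with only one equilibrium.

**Lemma 2.** Let $(q^*,\pi^*)$ be a symmetric outcome with $\rho(q^*)<1$ and $b(\pi^*)<1$. Put $z^*=x(q^*,\pi^*)+\pi^*$. There are $t<1$ and a continuous symmetric map $P:Z\to\mathcal Q(t)$ such that $P(z^*)=q^*$ and
$$x\big(P(z),\psi(z)\big)=\xi(z)\iff z=z^*.$$

*Proof.* See Appendix A.2. ∎

Along a path from the lottery to the target, the principal can supply the incentives that sustain each behavior and still have some slack. She uses the slack to disturb every point except the target. Away from the path she holds the lottery, which is always feasible.

The second lemma shows that any amount of slack lets an actual contest carry out such a policy.

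**Lemma 3.** Let $0<t<1$, and let $\Phi:\mathcal Q(t)\times\Delta\to\mathcal Q(t)$ be continuous and symmetric. There is a contest whose equilibrium outcomes are exactly the outcomes $(q,\pi)$ with $q\in\mathcal Q(t)$ and $q=\Phi(q,\pi)$.

*Proof.* See Appendix A.3. ∎

In this contest, agents forecast one another's behavior and cast ballots for the rule that $\Phi$ prescribes. Small exchanges of selection probability enforce honesty, and in equilibrium these exchanges cancel exactly.

*Proof of Theorem 2.* Every equilibrium outcome of a contest has intensity at most one. Part 2 therefore follows from Theorem 1.

For part 1, choose a symmetric $(q^*,\pi^*)\in E$ with $b(\pi^*)<1$, and take $P$ from Lemma 2. Choose $t\in(0,1)$ so that $\mathcal Q(t)$ contains the range of $P$ and every rule that appears in $E$. Define
$$\Phi(q,\pi)=(1-w)\,q+w\,P\big(x(q,\pi)+\pi\big),\qquad w=\min\{1,\operatorname{dist}((q,\pi),E)\}.$$
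This map is continuous and symmetric, and $\Phi(q,\pi)=q$ on $E$.

Suppose an outcome outside $E$ also satisfies $\Phi(q,\pi)=q$. Then $w>0$, so $q=P(z)$ for $z=x(q,\pi)+\pi$. By Lemma 1, $\xi(z)=x(q,\pi)$ and $\psi(z)=\pi$. Lemma 2 gives $z=z^*$. Thus $(q,\pi)=(q^*,\pi^*)\in E$, a contradiction. Lemma 3 now supplies the contest. ∎

**Corollary 2.1.** Suppose each prize is worth $v>0$. A symmetric behavior $\pi$ is the only equilibrium behavior of some contest if $v>b(\pi)$, and of no contest if $v<b(\pi)$.

*Proof.* Dividing all payoffs by $v$ divides barriers by $v$, so assume $v=1$. If $b(\pi)<1$, then $\pi$ is an equilibrium of a symmetric $q$ with $\rho(q)<1$. Apply Theorem 2 to $\{(q,\pi)\}$. If $b(\pi)>1$, apply Theorem 1. ∎

The same threshold governs approximate implementation with finitely many messages.

**Corollary 2.2.** If $b(\pi)<1$, then every neighborhood of $\pi$ contains all the equilibrium behaviors of some contest with finite message spaces. If $b(\pi)>1$, there is a neighborhood of $\pi$ outside which every contest has an equilibrium behavior.

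*Proof.* Restrict the contest of Corollary 2.1 to increasingly fine finite symmetric message sets. By the limit argument in Appendix A.1, all equilibrium behaviors of the restricted contests converge to $\pi$. For the second claim, take the complement of $\mathcal S_0(1)$. ∎

We do not decide the boundary case $\beta(E)=1$. For a given behavior, this leaves open only the single prize value $v=b(\pi)$.

## 5 Optimal Contest

Theorems 1 and 2 bound the optimal guarantee for any objective. With both suprema taken over symmetric outcomes,
$$\sup_{\rho(q)<1,\ b(\pi)<1}\Pi(q,\pi)\ \le\ \Pi^*\ \le\ \sup_{\rho(q)\le1,\ b(\pi)\le1}\Pi(q,\pi).$$

We now evaluate these bounds in the *binary model* of Yan (2024), which belongs to the symmetric regime. Types have a continuous, strictly increasing distribution function $F$ on $[0,1]$, with $F(0)=0$ and mean $\bar\theta$. Low effort is free. High effort costs $c(\theta)\ge0$, where $c$ is continuous and strictly increasing. A symmetric behavior is a cut-off $s$, below which agents work.

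The principal's payoff is $\eta-\lambda C$. Selection efficiency $\eta$ is one minus the ratio of the expected type of a selected agent to $\bar\theta$. Societal cost $C$ is the expected effort cost per agent. Yan's Theorem 1 shows that, at every symmetric outcome with cut-off $s$,
$$\eta(s)=\frac{c(s)}{\alpha\bar\theta}\int_0^s(\bar\theta-\theta)\,dF(\theta),\qquad C(s)=\int_0^sc(\theta)\,dF(\theta).$$

A symmetric allocation rule is a vector $\boldsymbol v=(v_1,\dots,v_{n-1})$, where $v_k$ is the expected number of prizes given to the workers when $k$ agents work. The constraints are $\underline v_k\le v_k\le\bar v_k$. Here $\bar v_k=\min\{k,m\}$ is the *standard contest* and $\underline v_k=\max\{0,k-n+m\}$ is the *reversed contest*. If each rival works with probability $p$, the gain in selection probability from working is
$$D_{\boldsymbol v}(p)=\frac1n\sum_{k=1}^{n-1}\binom nk p^{k-1}(1-p)^{n-1-k}(v_k-\alpha k).\tag{5.1}$$
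This is a rearrangement of the formula in the proof of Yan's Theorem 2. Note that $D_{\bar{\boldsymbol v}}>0$ on $[0,1]$. Put
$$\phi(s)=D_{\bar{\boldsymbol v}}(F(s))-c(s),\qquad s_1=\inf\{s:\phi(s)\le0\},\qquad s_2=\inf\{s:\phi(s)<0\},$$
where an empty infimum now equals $1$.

**Theorem 3.** In the binary model with $n\ge3$, the barrier of a cut-off $s>0$ is
$$b(s)=\max_{0\le u\le s}\frac{c(u)}{D_{\bar{\boldsymbol v}}(F(u))}.$$
If $\phi>0$ on $[0,s]$, there is a symmetric contest in which all agents use cut-off $s$ in every equilibrium. Every symmetric contest has a symmetric equilibrium with cut-off at most $s_2$. Consequently,
$$\max_{s\le s_1}\,[\eta(s)-\lambda C(s)]\ \le\ \Pi^*\ \le\ \max_{s\le s_2}\,[\eta(s)-\lambda C(s)].$$

*Proof.* By (5.1), the largest gain from working at cut-off $s$ under a symmetric rule in $\mathcal Q(t)$ is $tD_{\bar{\boldsymbol v}}(F(s))$. Mixing with the lottery produces every smaller nonnegative gain. Hence
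$$\mathcal S(t)=\{0\}\cup\{s:c(s)\le tD_{\bar{\boldsymbol v}}(F(s))\}.$$
A cut-off $s$ lies in $\mathcal S_0(t)$ exactly when $[0,s]\subseteq\mathcal S(t)$. With continuity, this gives the formula for $b$ and shows that $\mathcal S_0(1)=[0,s_2]$. Now apply Corollary 2.1 and Theorem 1. The lower bound on $\Pi^*$ also uses the continuity of $\eta-\lambda C$ and the fact that the lottery guarantees $s=0$. ∎

The two bounds agree unless $\phi$ first reaches zero without crossing it. Yan's optimization problem therefore needs one change: discard every interval of the feasible set after the first.

**Example 5.1.** Yan illustrates a disconnected feasible set with $n=3$, $m=2$, $F(\theta)=\theta^4$, and $c(\theta)=\theta/2+1/9$. Here
$$\phi(s)=\tfrac13s^4-\tfrac12s+\tfrac29,\qquad \eta(s)=\tfrac32c(s)s^4(1-s).$$
The feasible set is approximately $[0,0.480]\cup[0.918,1]$. The highest feasible efficiency is about $0.0498$, attained at the left end of the second interval. The highest efficiency on the first interval is about $0.0145$. As $\lambda\to0$, the optimal guarantee from symmetric contests tends to about 29 percent of the optimal feasible payoff.

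## 6 Contests without Messages

Yan's original question concerns symmetric allocation rules in the binary model and counts only symmetric equilibria. For $\tau\in[0,n-1]$, define the *switching rule*
$$v_k(\tau)=\underline v_k+\min\{1,(\tau-k+1)^+\}\,(\bar v_k-\underline v_k).$$
It runs the standard contest when few agents work and the reversed contest when many do. For $p\in(0,1)$, the gain (5.1) is continuous and strictly increasing in $\tau$, and it is negative at $\tau=0$. Each feasible cut-off $s\in(0,1)$ is therefore induced by exactly one switching rule, which we denote by $\boldsymbol v^s$.

**Proposition 1.** In the binary model, a feasible cut-off $s\in(0,1)$ is the only symmetric equilibrium of some symmetric allocation rule if and only if
$$(s-u)\big[D_{\boldsymbol v^s}(F(u))-c(u)\big]>0\quad\text{for all }u\in[0,1]\setminus\{s\}.$$
In that case $\boldsymbol v^s$ is such a rule.

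*Proof.* See Appendix A.4. ∎

This condition can fail even when the barrier is below one.

**Example 6.1.** Let $n=3$, $m=2$, and $F(\theta)=\theta$. Let $c$ interpolate linearly between $c(0)=0.3$, $c(0.5)=0.48$, and $c(1)=0.5$. Since $c(s)<(1+s)/3$ everywhere, Theorem 3 guarantees any cut-off. Without messages, $D_{\boldsymbol v}$ is affine and $D_{\boldsymbol v}(0)\le1/3$. Inducing $s=0.9$ requires $D_{\boldsymbol v}(0.9)=0.496$, which implies $D_{\boldsymbol v}(0.5)<0.43<c(0.5)$. So the rule has another equilibrium below $0.5$.

Messages help because a few realized actions reveal little about the strategies behind them. With many agents, the actions themselves provide this information. Fix a common action set $A_1$ and a common cost distribution, and let $n\to\infty$ with $\alpha_n=m_n/n\to\alpha_\infty\in(0,1)$.

**Assumption 2.** For a reference action $a_0$, the vector $(c(a,\theta)-c(a_0,\theta))_{a\ne a_0}$ has full support in $\mathbb R^{|A_1|-1}$. The cost difference between any two distinct actions has a bounded density.

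This holds, for example, when every action carries an independent normal or Gumbel cost shock. It makes $B_1$ single-valued. For $y\in X_1$ and $p\in\Delta(A_1)$, let
$$R(y,p)=\max\left\{\frac{\max_ay_a-p\cdot y}{1-\alpha_\infty},\ \frac{p\cdot y-\min_ay_a}{\alpha_\infty}\right\}.$$
This is the prize value needed to offer incentives $y$ to a large population that behaves as $p$. Define
$$b_\infty(y^*)=\inf_\gamma\ \max_{y\in\gamma}R\big(y,B_1(y)\big),$$
where $\gamma$ ranges over continuous paths from $0$ to $y^*$ in $X_1$.

**Theorem 4.** Let agents be identical, let Assumption 2 hold, and let $p^*=B_1(y^*)$ with $y^*\in X_1$. For all sufficiently large $n$:

1. If $b_\infty(y^*)<1$, there is a symmetric allocation rule, without messages, under which every agent has action distribution $p^*$ in every equilibrium.
2. If $b_\infty(y^*)>1$, every symmetric contest has a symmetric equilibrium with a different action distribution.

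*Proof.* See Appendix A.5. ∎

## 7 Conclusion

For single-stage contests with at least three agents, independent types, and finitely many actions, the gap between inducing a behavior and guaranteeing it is a matter of connectedness. Apart from a boundary case, the principal can guarantee the feasible behaviors that are connected to the lottery, and no others. Within that component she can remove every unwanted equilibrium without using money or leaving a position unfilled.

The lottery thus has a second role beyond reducing wasteful effort: it determines which part of the feasible set is usable. We have not treated correlated types, unobserved effort, or contests in which the principal informs agents before they act.

## Appendix A: Proofs

Norms are Euclidean unless marked otherwise.

### A.1 Proof of Theorem 1

We use Mas-Colell's (1974) extension of a theorem of Browder (1960). Let $\mathcal D$ be a nonempty compact convex subset of a Euclidean space. Let $\mathcal F:[0,1]\times\mathcal D\rightrightarrows\mathcal D$ have a closed graph and nonempty convex values. Then $\{(t,d):d\in\mathcal F(t,d)\}$ contains a connected set that meets both $t=0$ and $t=1$.

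**Finite message spaces.** Let $\mathcal D$ be the set of symmetric pairs $(\pi,\nu)$. Given such a pair, compute $G_i$ as in Section 2. Consider all pairs $(\pi',\nu')$ such that each $\nu'_i(\cdot\mid a_i)$ is concentrated on the maximizers of $G_i(a_i,\cdot)$ and
$$\pi'_i\in B_i\Big(t\max_{\mu_i}G_i(\cdot,\mu_i)\Big).$$
These pairs form a nonempty convex symmetric set. Averaging over renamings shows that it meets $\mathcal D$. Let $\mathcal F(t,\pi,\nu)$ be the intersection. Its graph is closed by Lemma 1.

At a fixed point $(t,\pi,\nu)$, let $q$ be the allocation rule induced by $\nu$. Then $(q^0+t(q-q^0),\pi)$ is a symmetric outcome, so $\pi\in\mathcal S(1)$. At $t=0$ we have $\pi=\pi^0$. The connected set of fixed points therefore projects into $\mathcal S_0(1)$. Any of its points with $t=1$ is the required equilibrium.

**Compact message spaces.** Choose increasing finite sets $M_i^k\subseteq M_i$ with dense union, closed under renaming. Take any equilibria $(\pi^k,\nu^k)$ of the restricted contests. Along a subsequence, $\pi^k$ converges and every $\nu_i^k(\cdot\mid a_i)$ converges weakly. Since $\Gamma$ is continuous on a compact set, the functions $G_i^k$ converge uniformly on $A_i\times M_i$. By density and Lemma 1, the limit satisfies (2.1) in the full contest.

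Now choose these equilibria to be symmetric with $\pi^k\in\mathcal S_0(1)$. The limit is symmetric, and its behavior lies in the closed set $\mathcal S_0(1)$. ∎

### A.2 Proof of Lemma 2

For $y\in X$, define
$$(Jy)_i(a)=y_i(a_i)-\frac1{n-1}\sum_{j\ne i}y_j(a_j).$$
The coordinates of $Jy$ sum to zero, the map $J$ is symmetric, and
$$x(q+Jy,\pi)=x(q,\pi)+y\quad\text{for all }q,\pi.\tag{A.1}$$
Let
$$U=\{z\in Z:\ x(q,\psi(z))=\xi(z)\text{ for some }q\text{ with }\rho(q)<1\}.$$

**Step 1: a continuous choice of sustaining rules.** Let $z'\in U$, with a corresponding rule $q'$. By (A.1), the rule
$$q'+J\big[\xi(z)-x(q',\psi(z))\big]$$
gives incentives $\xi(z)$ at behavior $\psi(z)$. It is continuous in $z$ and equals $q'$ at $z'$, so its intensity is below one near $z'$. Hence $U$ is open.

At $z'=z^*$ take $q'=q^*$, and remove $z^*$ from the neighborhoods of all other points. Combine these local choices by a partition of unity, and then average over renamings. Because $x$ is affine in $q$ and $\rho$ is convex, we obtain a continuous symmetric map $P^\circ$ on $U$ with
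$$\rho(P^\circ(z))<1,\qquad x(P^\circ(z),\psi(z))=\xi(z),\qquad P^\circ(z^*)=q^*.$$

**Step 2: a path.** Choose $t_0<1$ with $\rho(q^*)\le t_0$ and $\pi^*\in\mathcal S_0(t_0)$. Consider the symmetric outcomes with $q\in\mathcal Q(t_0)$ and $\pi\in\mathcal S_0(t_0)$. They form a compact set that projects onto the connected set $\mathcal S_0(t_0)$, and the fibers are convex by Lemma 1. This set of outcomes is therefore connected.

Its image under $(q,\pi)\mapsto x(q,\pi)+\pi$ is a connected set of symmetric points of $U$ that contains $z^*$ and $\pi^0$. The symmetric points of $U$ form an open subset of an affine space. So a path of such points joins $z^*$ to $\pi^0$.

**Step 3: moving the target to the lottery.** We use a symmetric version of the standard homogeneity argument (Milnor, 1965). Choose $\delta>0$ so that the closed $\delta$-balls in $Z$ around the path lie in $U$. Choose points $z^*=z_0,\dots,z_\ell=\pi^0$ on the path with $\|z_{k+1}-z_k\|<\delta/2$. Define
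$$h_k(z)=z+\min\Big\{1,\ \Big(2-\tfrac2\delta\|z-z_k\|\Big)^+\Big\}\,(z_{k+1}-z_k).$$
Each $h_k$ is the identity plus a contraction, and hence is a homeomorphism of $Z$. It is symmetric because $z_k$ and $z_{k+1}$ are.

The composition $h=h_{\ell-1}\circ\dots\circ h_0$ sends $z^*$ to $\pi^0$ and is a translation near $z^*$. It is the identity outside the compact set $\mathcal K\subset U$ formed by the closed $\delta$-balls around the points $z_k$.

**Step 4: the policy.** Let $\chi(z)=(1-\operatorname{dist}(z,\mathcal K)/\delta')^+$, where $\delta'>0$ is small enough that the compact support of $\chi$ lies in $U$. Choose $\varepsilon\in(0,1)$ so that $P^\circ(z)-\varepsilon J\xi(h(z))$ has intensity below one on this support. Set
$$P(z)=(1-\chi(z))\,q^0+\chi(z)\big[P^\circ(z)-\varepsilon J\xi(h(z))\big],$$
with $P=q^0$ off the support. This map is continuous and symmetric. By compactness, its intensity is bounded by some $t<1$. Since $\xi(h(z^*))=\xi(\pi^0)=0$, we have $P(z^*)=q^*$.

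The lottery gives zero incentives. Hence, by (A.1),
$$\begin{aligned}\xi(z)-x(P(z),\psi(z))&=(1-\chi(z))\,\xi(z)+\varepsilon\chi(z)\,\xi(h(z))\\&=\big(1-\chi(z)+\varepsilon\chi(z)\big)\,\xi(h(z)).\end{aligned}$$
The second equality holds because $h(z)=z$ wherever $\chi(z)<1$. The scalar factor is positive. By Lemma 1, the expression vanishes exactly when $h(z)=\pi^0$, that is, when $z=z^*$. ∎

### A.3 Proof of Lemma 3

Write $\mathcal Q=\mathcal Q(t)$. Throughout, a *payment* is a transfer of selection probability. The constants $\varepsilon>0$ and $K\in\mathbb N$ are chosen below.

**Messages.** Agent $i$ submits three lists:

- a forecast $f_i=(f_{ij})_{j\in N}\in\Delta$ of the behavior;
- rules $g_i=(g_{ij})_{j\in N}\in\mathcal Q^n$, where $g_{ii}$ is her proposal and $g_{ij}$ is her guess of agent $j$'s proposal;
- ballots $r_i^1,\dots,r_i^K\in\mathcal Q$.

Let $\bar g_i=\frac1n\sum_jg_{ij}$. We call the ballot index a *round*, although all ballots are submitted at once.

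**Counting ballots.** View rules as vectors in $\mathbb R^{n|A|}$. In round $k$, take the second smallest of the $n$ ballots in each coordinate, and let $V^k$ be the Euclidean projection of the result onto $\mathcal Q$. The contest gives agent $i$ the probability $\frac1K\sum_kV_i^k(a)$ plus her net receipts from the following payments.

**Forecast payments.** For every ordered triple $(i,j,l)$ of distinct agents, $i$ pays $l$ the amount $\varepsilon L_{ij}$, where
$$L_{ij}=\|f_{ij}-e_{a_j}\|^2+\|f_{ii}-f_{ji}\|^2+\|g_{ij}-g_{jj}\|^2+\|g_{ii}-\Phi(\bar g_j,f_j)\|^2.$$
Here $e_{a_j}$ is the point mass at $a_j$.

**Ballot payments.** For $d,d'\in[0,1]^K$, let
$$T(d,d')=\sum_{k=1}^Kw_k\,(d'_k-d_k),\qquad w_k=\prod_{k'<k}\big(1-\max\{d_{k'},d'_{k'}\}\big).$$
This function is antisymmetric. Also $|T|\le\sum_k(w_k-w_{k+1})\le1$, whatever the value of $K$.

Take any agent $l$ and any pair $\{i,j\}$ not containing $l$. Put $d_k=\|r_i^k-g_{ll}\|_\infty$ and $d'_k=\|r_j^k-g_{ll}\|_\infty$. Agent $j$ pays agent $i$
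$$\varepsilon\Big[T(d,d')+\frac1K\sum_k(d'_k-d_k)\Big].\tag{A.2}$$
By antisymmetry, this does not depend on which member of the pair is called $i$.

**Feasibility.** Net receipts sum to zero, and each is bounded in absolute value by $\varepsilon$ times a constant independent of $K$. Every entry of a rule in $\mathcal Q$ is at least $(1-t)\min\{\alpha,1-\alpha\}$ away from both $0$ and $1$. We can therefore fix $\varepsilon$ so that the allocation lies in $Y$ for every $K$. Then fix $K\ge\Lambda/\varepsilon$, where $\Lambda=2\sqrt{n|A|}$. The resulting contest is continuous and symmetric.

**Equilibrium forecasts.** The forecast payments that agent $i$ receives do not depend on her choices. Her ballot payments are measured against other agents' proposals. Hence $(f_i,g_i)$ affects her allocation only through the loss $\varepsilon(n-2)\sum_{j\ne i}L_{ij}$, which involves neither her action nor her ballots.

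The expected loss is a sum of expected squared distances. Its unique minimizer is given, for $j\neq i$, by
$$f_{ij}=\pi_j,\qquad g_{ij}=\mathbb E\,g_{jj},$$
together with
$$f_{ii}=\frac1{n-1}\sum_{j\ne i}\mathbb E f_{ji},\qquad g_{ii}=\frac1{n-1}\sum_{j\ne i}\mathbb E\,\Phi(\bar g_j,f_j).$$
These reports are admissible because $\Delta$ and $\mathcal Q$ are convex.

In any equilibrium, therefore, each $(f_i,g_i)$ is deterministic and independent of the action. It follows that $f_i=\pi$ and $g_{ij}=g_{jj}$ for all $i,j$. So all the averages $\bar g_j$ equal a common rule $q$, and every proposal equals $\Phi(q,\pi)$. Averaging the proposals gives
$$q=\Phi(q,\pi),\qquad g_{ij}=q\quad\text{for all }i,j.\tag{A.3}$$

**Claim.** Suppose the proposals of the agents other than $i$ equal $q$, and all ballots before round $k$ equal $q$. If $r_i^k\ne q$, then replacing it by $q$ strictly raises agent $i$'s allocation, whatever the actions and the remaining ballots.

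*Proof of the claim.* Let $\delta_j=\|r_j^k-q\|_\infty$ for each $j$.

We first bound the effect on the count. The second smallest of $n\ge3$ numbers is 1-Lipschitz in each number, and it lies between the minimum and the maximum of any $n-1$ of them. The replacement thus moves each coordinate by at most $\min\{\delta_i,\,2\max_{j\ne i}\delta_j\}$. Projection does not increase Euclidean distance. So agent $i$ loses at most
$$\frac\Lambda K\sum_{j\ne i}\min\{\delta_i,\delta_j\}$$
through the count.

Now consider a payment (A.2) between $i$ and $j$. Since all earlier distances vanish,
$$T=\delta_j-\delta_i+\big(1-\max\{\delta_i,\delta_j\}\big)T_+,$$
where $T_+\in[-1,1]$ depends only on later rounds. Setting $\delta_i$ to zero raises $T$ by
$$\delta_i+(\delta_i-\delta_j)^+T_+\ \ge\ \min\{\delta_i,\delta_j\}.$$
There is at least one such payment for each $j\ne i$. So agent $i$'s receipts rise by at least
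$$\varepsilon\sum_{j\ne i}\Big(\min\{\delta_i,\delta_j\}+\frac{\delta_i}K\Big).$$
This exceeds her loss, because $\varepsilon\ge\Lambda/K$ and $\delta_i>0$. The claim follows.

**Equilibrium outcomes.** By (A.3), the claim, and induction on $k$, every ballot equals $q$ almost surely after every action. Then every $V^k$ equals $q$, and the ballot payments vanish. Moreover $L_{ij}=\|\pi_j-e_{a_j}\|^2$, so each agent $i$ both pays and receives $\varepsilon(n-2)\sum_{j\ne i}\|\pi_j-e_{a_j}\|^2$. The induced rule is exactly $q$. Thus every equilibrium outcome satisfies $q=\Phi(q,\pi)$.

Conversely, let $(q,\pi)$ be an outcome with $q=\Phi(q,\pi)$. Let the agents behave according to $\pi$, forecast $\pi$, and report $q$ in every other entry. The reports $(f_i,g_i)$ minimize the expected loss. Any other list of ballots is improved by applying the claim round by round. So these messages are optimal after every action. They induce the rule $q$, under which $\pi$ is an equilibrium, and hence (2.1) holds. ∎

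### A.4 Proof of Proposition 1

Let $\phi_{\boldsymbol v}(u)=D_{\boldsymbol v}(F(u))-c(u)$. An interior cut-off is an equilibrium exactly when $\phi_{\boldsymbol v}$ vanishes there. The cut-off $0$ is an equilibrium exactly when $\phi_{\boldsymbol v}(0)\le0$, and the cut-off $1$ exactly when $\phi_{\boldsymbol v}(1)\ge0$. By continuity, $s$ is the only equilibrium cut-off if and only if $\phi_{\boldsymbol v}$ is positive on $[0,s)$ and negative on $(s,1]$. This proves sufficiency.

For necessity we use the variation-diminishing property of binomial weights (Karlin, 1968). Suppose $\boldsymbol v$ has this sign pattern. The coordinates of $\boldsymbol v^s$ are maximal before one index and minimal after it. Hence there is $j\in\{0,\dots,n-1\}$ with $v^s_k\ge v_k$ for $k\le j$ and $v_k^s\le v_k$ for $k>j$. By (5.1), for $p\in(0,1)$,
$$\frac{D_{\boldsymbol v^s}(p)-D_{\boldsymbol v}(p)}{p^{j-1}(1-p)^{n-1-j}}=\frac1n\sum_{k=1}^{n-1}\binom nk(v_k^s-v_k)\Big(\frac p{1-p}\Big)^{k-j}.$$
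Every term on the right is nonincreasing in $p$, and the sum vanishes at $p=F(s)$. Therefore $\phi_{\boldsymbol v^s}\ge\phi_{\boldsymbol v}$ on $[0,s]$ and $\phi_{\boldsymbol v^s}\le\phi_{\boldsymbol v}$ on $[s,1]$, where the endpoints follow by continuity. So $\boldsymbol v^s$ has the required sign pattern. ∎

### A.5 Proof of Theorem 4

**Preliminaries.** If a type's choice changes between $y$ and $y'$, then some difference $c(a,\theta)-c(a',\theta)$ lies between $y_a-y_{a'}$ and $y'_a-y'_{a'}$. The bounded densities therefore make $B_1=\nabla W_1$ Lipschitz.

By full support, every action has positive probability. For distinct $y,y'\in X_1$, a positive mass of types also has no action that is optimal at both. So $W_1$ is strictly convex on $X_1$, and $B_1$ is injective there.

For interior $p$ and nonzero $y\in X_1$, dominated convergence gives
$$\lim_{t\to\infty}\frac{W_1(ty)-t\,p\cdot y}{t}=\max_ay_a-p\cdot y>0.$$
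Hence the convex function $W_1(y)-p\cdot y$ attains a minimum on $X_1$, at which $B_1(y)=p$. By invariance of domain, $B_1$ is a homeomorphism from $X_1$ onto the interior of $\Delta(A_1)$.

**Part 2.** Consider a symmetric feasible outcome with incentives $y$ and action distribution $p=B_1(y)$. Each agent is selected with ex ante probability $\alpha_n$. The interim allocations are therefore $\alpha_n+y_a-p\cdot y$, and they lie in $[0,1]$. It follows that
$$R(y,p)\le\max\Big\{\frac{1-\alpha_n}{1-\alpha_\infty},\ \frac{\alpha_n}{\alpha_\infty}\Big\}\longrightarrow1.$$
Fix $t$ with $1<t<b_\infty(y^*)$. For large $n$, the connected set $B_1^{-1}(\mathcal S_0(1))$ contains $0$ and lies in the open set $\{y:R(y,B_1(y))<t\}$. If it contained $y^*$, that open set would contain a path from $0$ to $y^*$, contrary to the choice of $t$. So $p^*\notin\mathcal S_0(1)$, and Theorem 1 applies.

**Part 1: the policy.** The open set $U=\{y:R(y,B_1(y))<1\}$ contains a path from $y^*$ to $0$. Step 3 of Appendix A.2 gives a homeomorphism $h$ of $X_1$ such that $h(y)=y-y^*$ near $y^*$. It is the identity outside a compact set $\mathcal K\subset U$ that contains a ball around $y^*$. Take $\chi$ as in Step 4.

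Choose a continuous function $\varepsilon:X_1\to(0,1]$, equal to one near $y^*$, such that
$$R\big(y-\varepsilon(y)h(y),\,B_1(y)\big)<1\quad\text{on the support of }\chi.$$
Such a function exists. On a small ball around $y^*$ every value in $(0,1]$ works, because the first argument lies between $y$ and $y^*$. On the whole support, a small constant works.

Define $g:\Delta(A_1)\to X_1$ by
$$g(B_1(y))=\chi(y)\big[y-\varepsilon(y)h(y)\big],$$
and set $g=0$ on the boundary of the simplex. Then $g$ is continuous, $\max_pR(g(p),p)<1$, and $g=y^*$ within some distance $2\delta$ of $p^*$. As in Step 4, $y-g(B_1(y))$ is a positive multiple of $h(y)$. Hence $p^*$ is the only fixed point of $B_1\circ g$.

**The rule.** Let $\hat p$ be the empirical distribution of the $n$ actions, and put
$$\tilde q_i(a)=\alpha_n+g_{a_i}(\hat p)-\hat p\cdot g(\hat p).$$
These numbers sum to $m_n$. For large $n$ they are bounded away from $0$ and $1$.

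For any behavior $\pi$, let $\bar\pi=\frac1n\sum_i\pi_i$. Chebyshev's inequality and the uniform continuity of $g$ give
$$x_i(\tilde q,\pi)=g(\bar\pi)+o(1),\quad\text{uniformly in }i\text{ and }\pi.\tag{A.4}$$
Let $\pi^*=(p^*,\dots,p^*)$ and
$$q=\tilde q+J\big[(y^*,\dots,y^*)-x(\tilde q,\pi^*)\big].$$
By (A.4), the correction tends to zero uniformly. So $q$ is a symmetric allocation rule for large $n$, and it also satisfies (A.4). By (A.1), $\pi^*$ is an equilibrium of $q$.

**Uniqueness.** In any equilibrium of $q$, we have $\pi_i=B_1(g(\bar\pi))+o(1)$ uniformly in $i$. Averaging over $i$ shows that every limit point of $\bar\pi$ is a fixed point of $B_1\circ g$, and hence equals $p^*$. So for large $n$, every equilibrium satisfies $\max_i\|\pi_i-p^*\|\le\delta$.

Let $q'$ be obtained from $q$ by replacing $g$ with the constant $y^*$ in $\tilde q$ and keeping the same correction. This map is additively separable in the actions, so $x_i(q',\pi)$ does not depend on $\pi$. The difference $q-q'$ is uniformly bounded and vanishes whenever $\|\hat p-p^*\|\le2\delta$.

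Suppose all agents' distributions are within $\delta$ of $p^*$. By Hoeffding's inequality, the event $\|\hat p-p^*\|>2\delta$ has exponentially small probability in $n$, even when the actions of two agents are fixed. Changing the rivals' distributions one at a time therefore gives
$$\|x_i(q,\pi)-x_i(q,\pi^*)\|\le\kappa_1ne^{-\kappa_2n}\max_j\|\pi_j-p^*\|,$$
for constants $\kappa_1,\kappa_2>0$ independent of $n$. Since $B_1$ is Lipschitz, every equilibrium satisfies
$$\max_i\|\pi_i-p^*\|\le\tfrac12\max_i\|\pi_i-p^*\|$$
for large $n$. Hence $\pi=\pi^*$. ∎
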